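# Dual divergences and the symmetry of quantum chain rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chain rule for quantum channels involves three divergences: one for the outputs, one for the input states, and one for the channels, here evaluated with a reference system. We ask whether the three can trade places. We consider lower semicontinuous quantum Rényi divergences of a common order that obey data processing and the direct-sum rule. For $\alpha\in[1,\infty)$ the state and channel divergences can always be exchanged, whereas this is false at every order $\alpha\in(0,1)$. For $\alpha\in[1,\infty)$ the output divergence can be moved as well, after passing to its *dual*. The duality is a uniquely determined order-reversing involution. It acts on all of these divergences for $\alpha=1$, and on those increasing in the first argument for $\alpha>1$. It pairs the measured divergence with the Belavkin–Staszewski divergence ($\alpha=1$) and with the Fawzi–Fawzi divergence ($\alpha>1$), and it fixes the sandwiched divergence exactly at $\alpha=2$. We deduce that the sandwiched divergence satisfies an unregularized chain rule with measured outputs if and only if $\alpha\ge2$.

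## I. Introduction

For probability distributions $P,Q$ on a finite alphabet, the Rényi divergence of order $\alpha$ is $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\sum_xP(x)^\alpha Q(x)^{1-\alpha}$, with the Kullback–Leibler divergence as the limit $\alpha\to1$. Sending $P$ and $Q$ through two classical channels $V$ and $W$, one has the chain rule
$$D_\alpha(VP\|WQ)\le D_\alpha(P\|Q)+\max_xD_\alpha\big(V(\cdot|x)\|W(\cdot|x)\big).\tag{1}$$
Each of the three terms has many quantum extensions, and they need not be extended in the same way. For quantum Rényi divergences $\mathbb X,\mathbb Y,\mathbb Z$ of the same order, we write $\mathrm{CR}(\mathbb X;\mathbb Y,\mathbb Z)$ if
$$\mathbb X\big(\mathcal E(\rho)\|\mathcal F(\sigma)\big)\le\mathbb Y(\rho\|\sigma)+\mathbb Z^{\rm stab}(\mathcal E\|\mathcal F)\tag{2}$$
holds for all states and channels. The last term is the largest divergence between the two outputs on a common input, which may include a reference system.

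Eq. (2) holds with the geometric divergence $\widehat D_\alpha$, $\alpha\in[1,2]$, in all three places [3], and likewise with the Fawzi–Fawzi divergence $D^\#_\alpha$ [4]. It fails with the Umegaki relative entropy $\widetilde D_1$ in all three places [2]. Single-letter substitutes with an input-dependent channel term are given in [5]. Berta and Tomamichel [1, Proposition 3] proved a mixed rule, which gives $\mathrm{CR}(\mathbb D;\widehat D_\alpha,\mathbb D)$ for every divergence $\mathbb D$, even without the reference system.

In particular, both $\mathrm{CR}(\widetilde D_1;\widehat D_1,\widetilde D_1)$ and $\mathrm{CR}(\widetilde D_1;\widetilde D_1,\widehat D_1)$ are known. The first comes from Matsumoto's reverse test [1], [6], and the second from smooth entropies [2, Remark 3.9]. We ask whether this is a coincidence: *can the divergences in a valid chain rule be permuted?*

For $\alpha\in[1,\infty)$ they can. The divergences $\mathbb Y$ and $\mathbb Z$ are always interchangeable. Moreover, there is a unique duality $\mathbb D\mapsto\mathbb D^\vee$ for which $\mathrm{CR}(\mathbb X^\vee;\mathbb Y,\mathbb Z)$ is symmetric in all three divergences, provided that for $\alpha>1$ they are increasing in the first argument. This classifies all chain rules among such divergences whose output term is the measured divergence $D^M_\alpha$. For the sandwiched divergence $\widetilde D_\alpha$ with $\alpha\in[1/2,\infty)$, we find that
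$$D^M_\alpha\big(\mathcal E(\rho)\|\mathcal F(\sigma)\big)\le\widetilde D_\alpha(\rho\|\sigma)+\widetilde D^{\rm stab}_\alpha(\mathcal E\|\mathcal F)\tag{3}$$
holds for all states and channels exactly when $\alpha\ge2$.

Our method represents a divergence as a trace minimization over a cone of matrices. Such representations were used in [3], [4] to prove the chain rules for $\widehat D_\alpha$ and $D_\alpha^\#$. We show that every divergence has one, and that every chain rule arises in this way. The passage to dual cones follows ideas from matrix convexity [7], [8], and polar sets were used for chain rules in the reverse direction in [9]. Additive quantum Rényi divergences have recently been classified [10]. We do not assume additivity, and the duality does not preserve it.

Section II sets up the correspondence with cones, and Section III contains the symmetry theorems and the threshold for Eq. (3). Consequences, in particular for channel discrimination, follow in Section IV, and open problems in Section V.

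## II. Notation and methods

All spaces are finite-dimensional and logarithms are natural. We write $\succeq$ for the Löwner order and $a\ll b$ for inclusion of supports. A state is faithful if it is positive definite. Transposes refer to a fixed basis, and $|\Phi\rangle=\sum_i|ii\rangle$, so that $\langle\Phi|x\otimes a|\Phi\rangle=\mathrm{Tr}[x^Ta]$. Measurement channels are channels with classical output. Identity maps on reference systems are left implicit.

Unless stated otherwise, $\alpha\in[1,\infty)$. For $s,t\ge0$ let
$$\varphi(s,t)=\begin{cases}s^\alpha t^{1-\alpha}=\sup_{u>0}\{\alpha u^{\alpha-1}s-(\alpha-1)u^\alpha t\},&\alpha>1,\\ s\log(s/t)=\sup_{u>0}\{s\log u+s-ut\},&\alpha=1,\end{cases}\tag{4}$$
where the suprema fix the boundary values. A *divergence* $\mathbb D$ of order $\alpha$ is specified by a function $f=f_{\mathbb D}$ on pairs of positive semidefinite operators, with values in $(-\infty,\infty]$ and the following properties.

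1. On scalars $f=\varphi$, the function $f$ is additive on direct sums, and for $s,t>0$
$$f(sa,tb)=\begin{cases}\varphi(s,t)f(a,b),&\alpha>1,\\ sf(a,b)+\varphi(s,t)\mathrm{Tr}\,a,&\alpha=1.\end{cases}\tag{5}$$
2. Applying the same channel to both arguments does not increase $f$.
3. The function $f$ is lower semicontinuous.

On states we set $\mathbb D=\frac1{\alpha-1}\log f$ for $\alpha>1$, and $\mathbb D=f$ for $\alpha=1$. Properties 1 and 2 are the axioms of [1], written for unnormalized operators. For channels, $\mathbb D^{\rm stab}(\mathcal E\|\mathcal F)=\sup_\psi\mathbb D(\mathcal E(\psi_{AR})\|\mathcal F(\psi_{AR}))$, and $f^{\rm stab}$ is defined in the same way.

Discarding the label of a direct sum shows that $f$ is subadditive, and hence convex. Tracing out and preparing a state shows that $f(sa,ta)=\varphi(s,t)\mathrm{Tr}\,a$. It follows that
$$f(a,b)\le f(a,a/c)+f(0,b-a/c)=\varphi(1,1/c)\,\mathrm{Tr}\,a\quad\text{if }a\preceq cb.\tag{6}$$
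Measuring the kernel of $b$ then shows that $f(a,b)<\infty$ exactly when $a\ll b$. By subadditivity and Property 3, $f(a,b)=\lim_{\epsilon\downarrow0}f(a+\epsilon I,b+\epsilon I)$. Inequalities between divergences therefore need only be checked on faithful states.

Standard examples are the measured divergence $D^M_\alpha$ [11] and the sandwiched divergence $\widetilde D_\alpha$ [12], [13]. For $\alpha>1$ the latter has
$$f(a,b)=\widetilde Q_\alpha(a\|b)=\mathrm{Tr}\Big[\big(b^{\frac{1-\alpha}{2\alpha}}ab^{\frac{1-\alpha}{2\alpha}}\big)^\alpha\Big].$$
For $\alpha\le2$, the Petz and geometric divergences are further examples. For $\alpha>1$, the divergence $D^\#_\alpha$ is given by
$$Q^\#_\alpha(a\|b)=\min\{\mathrm{Tr}\,h:\ h\succeq0,\ a\preceq b\,\#_{1/\alpha}\,h\},$$
where $b\,\#_\theta\,h=b^{1/2}(b^{-1/2}hb^{-1/2})^\theta b^{1/2}$, extended by continuity from above. It has Properties 1 and 2 by [4, Propositions 2.4, 3.2 and 3.5]. Property 3 holds because the constraint is closed, the mean being monotone and continuous from above.

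Let $\mathfrak D_1$ be the set of all divergences of order one. For $\alpha>1$, let $\mathfrak D_\alpha$ be the set of divergences with $f(a,b)\le f(a',b)$ whenever $a\preceq a'$. The set $\mathfrak D_\alpha$ contains $\widetilde D_\alpha$, and its smallest element is $D^M_\alpha$. Its largest element is
$$D^\top_\alpha=\begin{cases}\widehat D_1,&\alpha=1,\\ D^\#_\alpha,&\alpha>1,\end{cases}$$
where $\widehat D_1(\rho\|\sigma)=\mathrm{Tr}[\rho\log(\rho^{1/2}\sigma^{-1}\rho^{1/2})]$ is the Belavkin–Staszewski divergence. To see this, decompose $b^{-1/2}ab^{-1/2}=\sum_x\lambda_x\Pi_x$ as in [6]. Subadditivity gives $f(a,b)\le\sum_x\varphi(\lambda_x,1)\mathrm{Tr}[b\Pi_x]$. For $\alpha=1$ the right-hand side is $\widehat D_1$. For $\alpha>1$ and $a=b\,\#_{1/\alpha}\,h$ it is $\mathrm{Tr}\,h$, and monotonicity in $a$ then gives $f\le Q_\alpha^\#$.

Our main tool is the following description by cones. A *triple* is $T=(a,b,h)$ with $a,b\succeq0$ and $h$ Hermitian, all on one space. Linear maps act on triples entrywise. We define
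$$T\boxtimes T'=\begin{cases}(a\otimes a',\ b\otimes b',\ h\otimes h'),&\alpha>1,\\(a\otimes a',\ b\otimes b',\ h\otimes a'+a\otimes h'),&\alpha=1.\end{cases}$$
This product is bilinear, associative, and commutative up to swapping the tensor factors. Its unit is the scalar triple $e=(1,1,\varphi(1,1))$. To a divergence we attach the family
$$\mathcal C_{\mathbb D}=\big\{(a,b,h):\ f(KaK^\dagger,KbK^\dagger)\le\mathrm{Tr}[KhK^\dagger]\ \text{ for all }K\big\},\tag{7}$$
where $K$ may map into any space. Testing only with row vectors gives
$$\mathcal M=\big\{(a,b,h):\ \varphi(\langle v|a|v\rangle,\langle v|b|v\rangle)\le\langle v|h|v\rangle\ \text{ for all }v\big\}.$$
Summing over the outcomes of a rank-one measurement shows that $\mathcal M=\mathcal C_{D^M_\alpha}$. Every triple in $\mathcal M$ has $a\ll b$. It also has $h\succeq0$ if $\alpha>1$, and $h\succeq a-b$ if $\alpha=1$.

**Lemma 1.** *Let $a\ll b$ act on $\mathcal H_B\otimes\mathcal H_R$, and suppose that $f(KaK^\dagger,KbK^\dagger)\le\lambda\,\mathrm{Tr}[K^\dagger K]$ for all operators $K$ on $\mathcal H_R$. Then there is an $h$ with $(a,b,h)\in\mathcal C_{\mathbb D}$ and $\mathrm{Tr}_Bh=\lambda I_R$. In particular, for all $a,b\succeq0$ and with $\min\emptyset=\infty$,*
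$$f(a,b)=\min\{\mathrm{Tr}\,h:(a,b,h)\in\mathcal C_{\mathbb D}\}.\tag{8}$$

*Proof.* Let $K$ now act on the whole space. By polar decomposition and data processing, $f(KaK^\dagger,KbK^\dagger)$ depends only on $\tau=K^\dagger K$. Call it $g(\tau)$. The function $g$ is finite and positively homogeneous. Taking $K=\binom{K_1}{K_2}$ and pinching to the diagonal blocks gives $g(\tau_1+\tau_2)\ge g(\tau_1)+g(\tau_2)$. This is the familiar concavity of channel divergences in the input marginal (see, e.g., [14]).

The open convex set $\{(\tau,u):\tau\succ0,\ u<g(\tau)\}$ is disjoint from the subspace $\{(I_B\otimes X,\lambda\mathrm{Tr}X):X=X^\dagger\}$. By the Hahn–Banach theorem, some hyperplane contains the subspace and misses the set. It cannot contain $(0,1)$, since it would then contain $(I,u)$ for all $u$. It is therefore the graph of a map $\tau\mapsto\mathrm{Tr}[\tau h]$, and $\mathrm{Tr}_Bh=\lambda I_R$. We obtain $g(\tau)\le\mathrm{Tr}[\tau h]$ for $\tau\succ0$, and by Property 3 for $\tau\succeq0$.

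Taking $R$ trivial gives "$\ge$" in Eq. (8), and $K=I$ in Eq. (7) gives "$\le$". ∎

Call a family $\mathcal C$ of triples *admissible* if it is closed in each dimension, satisfies $e\in\mathcal C\subseteq\mathcal M$, and is stable under

- sums,
- all maps $T\mapsto KTK^\dagger$, and
- products with scalar triples from $\mathcal M$.

Such a family is stable under completely positive maps. It contains the scalar triples $(0,0,1)$ and $(1,1,1)$, so it is also stable under increasing $h$ and under adding $\epsilon(I,I,I)$.

**Lemma 2.** *The map $\mathbb D\mapsto\mathcal C_{\mathbb D}$ is a bijection from the divergences of order $\alpha$ onto the admissible families, with inverse given by Eq. (8). Moreover, $\mathbb X\le\mathbb Y$ if and only if $\mathcal C_{\mathbb Y}\subseteq\mathcal C_{\mathbb X}$.*

*Proof.* The family $\mathcal C_{\mathbb D}$ is closed by Property 3 and stable under sums by subadditivity. It is stable under products with $(s,t,u)\in\mathcal M$ by Eq. (5) when $s,t>0$, and by closedness in general. The remaining conditions are immediate. Injectivity and the statement on the order follow from Eqs. (7) and (8).

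For surjectivity, let $\mathcal C$ be admissible and define $f(a,b)=\inf\{\mathrm{Tr}\,h:(a,b,h)\in\mathcal C\}$. Since $h\succeq0$ or $h\succeq a-b$, the feasible $h$ of bounded trace are bounded, locally uniformly in $(a,b)$. The infimum is thus attained when finite, and $f$ is lower semicontinuous. Stability under channels gives Property 2. Embedding and compressing blocks gives additivity on direct sums. On scalars $\mathcal C=\mathcal M$, so $f=\varphi$ there. Finally, Eq. (5) holds because multiplication by $(s,t,\varphi(s,t))$ is inverted by multiplication by $(1/s,1/t,\varphi(1/s,1/t))$. Hence $f$ defines a divergence $\mathbb D$, and clearly $\mathcal C\subseteq\mathcal C_{\mathbb D}$.

Suppose that $(a,b,h)\in\mathcal C_{\mathbb D}\setminus\mathcal C$. The set $H=\{h':(a,b,h')\in\mathcal C\}$ is nonempty, closed, convex and upward closed. So some $\tau\succeq0$ satisfies $\mathrm{Tr}[\tau h]<\inf_H\mathrm{Tr}[\tau h']$. As the trace is bounded below on $H$, we may take $\tau\succ0$. The infimum then equals $f(\tau^{1/2}a\tau^{1/2},\tau^{1/2}b\tau^{1/2})$, which contradicts Eq. (7). ∎

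The next lemma completes the maps defined by a triple to channels.

**Lemma 3.** *Let $\mathbb X,\mathbb Z$ be divergences of order $\alpha$. Let the states $\rho,\sigma$ and $\gamma\in\mathbb R$ satisfy $\mathbb X(\mathcal E(\rho)\|\mathcal F(\sigma))\le\gamma+\mathbb Z^{\rm stab}(\mathcal E\|\mathcal F)$ for all channels. For $(a',b',h')\in\mathcal C_{\mathbb Z}$ and an operator $K$, put*
$$\mathcal E_0=K(\,\cdot\otimes a')K^\dagger,\qquad\mathcal F_0=K(\,\cdot\otimes b')K^\dagger,\qquad\mathcal G=K(\,\cdot\otimes h')K^\dagger.$$

- *If $\alpha>1$ and $\mathcal G$ preserves the trace, then $f_{\mathbb X}(\mathcal E_0(\rho),\mathcal F_0(\sigma))\le \exp((\alpha-1)\gamma)$.*
- *If $\alpha=1$ and $\mathcal E_0$ preserves the trace, then $f_{\mathbb X}(\mathcal E_0(\rho),\mathcal F_0(\sigma))\le\gamma+\mathrm{Tr}\,\mathcal G(\rho)$.*

*Proof.* For each $\psi_{AR}\succeq0$ the map $K(\psi\otimes\cdot\,)K^\dagger$ is completely positive. Therefore
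$$f_{\mathbb Z}(\mathcal E_0(\psi),\mathcal F_0(\psi))\le\mathrm{Tr}\,\mathcal G(\psi).\tag{9}$$

Let $\alpha>1$. For small $s,t>0$ consider the channels $\mathcal E=s\mathcal E_0\oplus\mathcal E_1$ and $\mathcal F=t\mathcal F_0\oplus\mathcal F_1$, where the positive functionals $\mathcal E_1,\mathcal F_1$ supply the missing trace. For small $t$ the functional $2\mathcal F_1-\mathcal E_1$ is positive, and hence completely positive. Eqs. (5), (6) and (9) give
$$f_{\mathbb Z}^{\rm stab}(\mathcal E,\mathcal F)\le\varphi(s,t)+2^{\alpha-1}.\tag{10}$$
On the other hand, $f_{\mathbb X}(\mathcal E(\rho),\mathcal F(\sigma))\ge\varphi(s,t)f_{\mathbb X}(\mathcal E_0(\rho),\mathcal F_0(\sigma))$. Insert both bounds in the hypothesis, divide by $\varphi(s,t)$, and let $t\to0$.

Let $\alpha=1$. Define $W$ by $\mathrm{Tr}\,\mathcal G(X)=\mathrm{Tr}[WX]$. We cancel the input dependence in Eq. (9) by a weak measurement of $W$. For small $\epsilon>0$ let $M_\pm=\sqrt{(I\pm\epsilon W)/2}$, $X_\pm=M_\pm XM_\pm$ and $t_\pm=t\exp(\pm1/\epsilon)$. Consider
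$$\mathcal E(X)=\mathcal E_0(X_+)\oplus\mathcal E_0(X_-)\oplus0,\qquad\mathcal F(X)=t_+\mathcal F_0(X_+)\oplus t_-\mathcal F_0(X_-)\oplus\mathcal F_1(X),$$
with $t=t(\epsilon)$ so small that a positive functional $\mathcal F_1$ makes $\mathcal F$ a channel. Every state $\psi$ satisfies
$$\sum_\pm\mathrm{Tr}[\psi_\pm]\log t_\pm=\log t+\mathrm{Tr}[W\psi],\qquad\sum_\pm\mathrm{Tr}[W\psi_\pm]=\mathrm{Tr}[W\psi].$$
Hence Eqs. (5) and (9) give
$$\mathbb Z^{\rm stab}(\mathcal E\|\mathcal F)\le-\log t.\tag{11}$$
The hypothesis now yields $\sum_\pm f_{\mathbb X}(\mathcal E_0(\rho_\pm),\mathcal F_0(\sigma_\pm))\le\gamma+\mathrm{Tr}[W\rho]$. As $\epsilon\to0$ we have $\rho_\pm\to\rho/2$ and $\sigma_\pm\to\sigma/2$, and the claim follows from Property 3. ∎

## III. Main results

All of our results rest on the following criterion.

**Proposition 4.** *For divergences of order $\alpha\in[1,\infty)$, the rule $\mathrm{CR}(\mathbb X;\mathbb Y,\mathbb Z)$ holds if and only if $T\boxtimes T'\in\mathcal C_{\mathbb X}$ for all $T\in\mathcal C_{\mathbb Y}$ and $T'\in\mathcal C_{\mathbb Z}$.*

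*Proof.* Sufficiency follows the pattern of [4, Proposition 4.5]. We may assume that the right-hand side of Eq. (2) is finite. Lemma 1 provides $T=(\rho,\sigma,h)\in\mathcal C_{\mathbb Y}$ on $A$ with $\mathrm{Tr}\,h=f_{\mathbb Y}(\rho,\sigma)$. Applied to the Choi operators with $\lambda=f_{\mathbb Z}^{\rm stab}(\mathcal E,\mathcal F)$, it also provides $T'=(J_{\mathcal E},J_{\mathcal F},h')\in\mathcal C_{\mathbb Z}$ on $BR$ with $\mathrm{Tr}_Bh'=\lambda I_R$. Then
$$\langle\Phi|_{AR}\,(T\boxtimes T')\,|\Phi\rangle_{AR}=(\mathcal E(\rho),\mathcal F(\sigma),h'')\in\mathcal C_{\mathbb X}.$$
Here $\mathrm{Tr}\,h''$ equals $\lambda\,\mathrm{Tr}\,h$ for $\alpha>1$, and $\mathrm{Tr}\,h+\lambda$ for $\alpha=1$. This gives Eq. (2).

For necessity, let $T=(a,b,h)\in\mathcal C_{\mathbb Y}$ and $T'=(a',b',h')\in\mathcal C_{\mathbb Z}$. We verify the inequality in Eq. (7) for $T\boxtimes T'$ and a given $K$. By polar decomposition and Property 3, we may assume that $K,a,b,a',b'\succ0$, and that $h'\succ0$ if $\alpha>1$.

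Take the maps of Lemma 3. Define $V\succ0$ by requiring that $\mathrm{Tr}[V^2X]$ equal $\mathrm{Tr}\,\mathcal G(X)$ for $\alpha>1$, and $\mathrm{Tr}\,\mathcal E_0(X)$ for $\alpha=1$. Replacing $T$ by $VTV$ and $K$ by $K(V^{-1}\otimes I)$ leaves $K(T\boxtimes T')K^\dagger$ unchanged and makes the relevant map trace preserving. By Eq. (5), multiplying $T$ by $(s,t,\varphi(s,t))$ with $s,t>0$ yields an equivalent inequality. So we may also assume that $a$ and $b$ are states.

Now apply Lemma 3 with $\gamma=\mathbb Y(a\|b)$, and use $f_{\mathbb Y}(a,b)\le\mathrm{Tr}\,h$. We obtain
$$f_{\mathbb X}(\mathcal E_0(a),\mathcal F_0(b))\le\begin{cases}\mathrm{Tr}\,\mathcal G(h),&\alpha>1,\\ \mathrm{Tr}[\mathcal E_0(h)+\mathcal G(a)],&\alpha=1,\end{cases}$$
which is the required inequality. ∎

Since $\boxtimes$ is commutative up to a unitary, we obtain the first symmetry.

**Corollary 5 (Reciprocity).** *For all divergences of order $\alpha\in[1,\infty)$,*
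$$\mathrm{CR}(\mathbb X;\mathbb Y,\mathbb Z)\iff\mathrm{CR}(\mathbb X;\mathbb Z,\mathbb Y).$$

The restriction on the order is needed. For $\alpha\in(0,1)$, the rule $\mathrm{CR}(D^M_\alpha;\widehat D_\alpha,D^M_\alpha)$ holds by [1], but $\mathrm{CR}(D^M_\alpha;D^M_\alpha,\widehat D_\alpha)$ fails because of unambiguous state discrimination. Let $E_1=\frac12|0\rangle\langle0|$, $E_2=\frac12|+\rangle\langle+|$ and $E_3=I-E_1-E_2$. Let $\mathcal E$ and $\mathcal F$ be the measurements with effects $(E_1,E_2,E_3,0)$ and $(E_1,E_2,0,E_3)$. On a common input with reference, their outputs commute and share a block of weight at least $(2-\sqrt2)/4$. Every channel term of order $\alpha<1$ is therefore finite.

The states $\rho=|1\rangle\langle1|$ and $\sigma=|-\rangle\langle-|$ are not orthogonal, so their measured and sandwiched divergences are finite too. Yet $\mathcal E(\rho)=(0,\frac14,\frac34,0)$ and $\mathcal F(\sigma)=(\frac14,0,0,\frac34)$ have infinite divergence. The same example refutes Eq. (3) for $\alpha<1$.

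To move the output divergence, we define for an admissible family
$$\mathcal C^\vee=\{S:\ S\boxtimes T\in\mathcal M\ \text{ for all }T\in\mathcal C\}.$$
This family contains $e$ because $\mathcal C\subseteq\mathcal M$, and it lies in $\mathcal M$ because $e\in\mathcal C$. It inherits closedness and stability under sums and congruences from $\mathcal M$. It is stable under scalar triples by associativity. So it is admissible, and Lemma 2 defines the *dual divergence* through $\mathcal C_{\mathbb D^\vee}=\mathcal C_{\mathbb D}^\vee$. For $\alpha>1$, decreasing the first entry of $S$ preserves membership in $\mathcal C^\vee$. Hence $\mathbb D^\vee\in\mathfrak D_\alpha$.

Call $S=(x,y,k)$ *normalized* if $k=I$ in the case $\alpha>1$, and if $x=I$ in the case $\alpha=1$. For such a triple put
$$L_S(a,b)=\begin{cases}\varphi(\mathrm{Tr}[x^Ta],\mathrm{Tr}[y^Tb]),&\alpha>1,\\ \varphi(\mathrm{Tr}\,a,\mathrm{Tr}[y^Tb])-\mathrm{Tr}[k^Ta],&\alpha=1.\end{cases}$$
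Then
$$\langle\Phi|\,S\boxtimes(a,b,h)\,|\Phi\rangle\in\mathcal M\iff L_S(a,b)\le\mathrm{Tr}\,h.\tag{12}$$

**Lemma 6.** *A normalized triple $S$ lies in $\mathcal C_{\mathbb D}^\vee$ if and only if $L_S\le f_{\mathbb D}$. If $\mathbb D\in\mathfrak D_\alpha$ and $a,b\succ0$, then $L_S(a,b)=f_{\mathbb D}(a,b)$ for some such $S$.*

*Proof.* Every bipartite vector has the form $(I\otimes K^\dagger)|\Phi\rangle$, and $\mathcal C_{\mathbb D}$ is stable under congruences. The first claim thus follows from Eqs. (8) and (12).

For the second claim, note that $f$ is convex, positively homogeneous and finite near $(a,b)$. So there is a linear functional $\ell(a',b')=\mathrm{Tr}[Xa']-\mathrm{Tr}[Yb']$ with $\ell\le f$ and equality at $(a,b)$. From $f(0,b')=0$ we get $Y\succeq0$. For $\alpha>1$, monotonicity in the first argument gives $X\succeq0$. Take
$$S=\Big(\tfrac1\alpha X^T,\ \tfrac1{\alpha-1}Y^T,\ I\Big)\ \text{ for }\alpha>1,\qquad S=(I,\ Y^T,\ I-X^T)\ \text{ for }\alpha=1.$$
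By Eq. (4), $L_S(a',b')$ is the supremum over $u>0$ of $\ell(u^{\alpha-1}a',u^\alpha b')$ in the first case, and of $\ell(a',ub')+\mathrm{Tr}[a']\log u$ in the second. By Eq. (5), each term is at most $f(a',b')$. At $(a,b)$ the term $u=1$ attains this bound. ∎

**Theorem 7 (Duality).** *Let $\alpha\in[1,\infty)$. For $\mathbb X,\mathbb Y,\mathbb Z\in\mathfrak D_\alpha$, the validity of*
$$\mathrm{CR}(\mathbb X^\vee;\mathbb Y,\mathbb Z)$$
*is invariant under all permutations of $\mathbb X,\mathbb Y,\mathbb Z$, and no other map from $\mathfrak D_\alpha$ to itself has this property. Moreover, the following hold on $\mathfrak D_\alpha$.*

*(a) The duality reverses the order, $\mathbb D^{\vee\vee}=\mathbb D$, and $(D^M_\alpha)^\vee=D^\top_\alpha$.*

*(b) The rule $\mathrm{CR}(D^M_\alpha;\mathbb Y,\mathbb Z)$ holds if and only if $\mathbb Y\ge\mathbb Z^\vee$, or equivalently $\mathbb Z\ge\mathbb Y^\vee$.*

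*(c) For faithful states,*
$$\mathbb D^\vee(\rho\|\sigma)=\sup_{\mathcal E,\mathcal F}\Big\{D_\alpha\big(\mathcal E(\rho)\|\mathcal F(\sigma)\big)-\mathbb D^{\rm stab}(\mathcal E\|\mathcal F)\Big\},\tag{13}$$
*where the supremum is over measurement channels for which the last term is finite.*

*(d) For $\alpha=1$ and faithful states,*
$$\mathbb D^\vee(\rho\|\sigma)=\max_{\eta\succ0}\Big\{-\log\mathrm{Tr}\big[\rho^{-1/2}\sigma\rho^{-1/2}\eta\big]-f_{\mathbb D}(\rho^T,\eta^T)\Big\}.\tag{14}$$

*Proof.* By Proposition 4, $\mathrm{CR}(\mathbb X^\vee;\mathbb Y,\mathbb Z)$ says that all products in $\mathcal C_{\mathbb X}\boxtimes\mathcal C_{\mathbb Y}\boxtimes\mathcal C_{\mathbb Z}$ lie in $\mathcal M$. This condition is symmetric.

(a) Order reversal and the inclusion $\mathcal C\subseteq\mathcal C^{\vee\vee}$ follow from the definition, so $\mathbb D^{\vee\vee}\le\mathbb D$. Let $(a,b,h)\in\mathcal C_{\mathbb D}^{\vee\vee}$ with $a,b\succ0$. Eq. (12) with the triple $S$ of Lemma 6 gives $f_{\mathbb D}(a,b)\le\mathrm{Tr}\,h$, so $\mathbb D\le\mathbb D^{\vee\vee}$. An order-reversing involution exchanges the smallest and the largest element.

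(b) By Proposition 4, the rule is equivalent to each of $\mathcal C_{\mathbb Y}\subseteq\mathcal C_{\mathbb Z}^\vee$ and $\mathcal C_{\mathbb Z}\subseteq\mathcal C_{\mathbb Y}^\vee$.

(c) Let $\gamma$ be the supremum. By (b), $\gamma\le\mathbb D^\vee(\rho\|\sigma)$. Measuring the outputs of two channels does not increase $\mathbb D^{\rm stab}$, so the hypothesis of Lemma 3 holds with $\mathbb X=D^M_\alpha$ and $\mathbb Z=\mathbb D$. Lemma 6 for $\mathbb D^\vee$, together with (a), gives
$$f_{\mathbb D^\vee}(\rho,\sigma)=\max\{L_S(\rho,\sigma):S\in\mathcal C_{\mathbb D}\text{ normalized}\}.\tag{15}$$
Apply Lemma 3 to a maximizer with $K=\langle\Phi|$. Normalization is exactly the required trace preservation, and the conclusion reads $\mathbb D^\vee(\rho\|\sigma)\le\gamma$.

(d) In Eq. (15) we have $S=(I,y,k)$ with $y\succ0$, and $L_S(\rho,\sigma)=-\log\mathrm{Tr}[y^T\sigma]-\mathrm{Tr}[k\rho^T]$. Put $\eta=\rho^{1/2}y^T\rho^{1/2}$. By congruence with $(\rho^T)^{1/2}$ and Eq. (8), the minimum of $\mathrm{Tr}[k\rho^T]$ at fixed $y$ is $f_{\mathbb D}(\rho^T,\eta^T)$.

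It remains to prove uniqueness. The symmetry, (a) and (b) give
$$\mathrm{CR}(\mathbb X;D^\top_\alpha,\mathbb Z)\iff\mathrm{CR}(D^M_\alpha;\mathbb X^\vee,\mathbb Z)\iff\mathbb X\le\mathbb Z.\tag{16}$$
Let $*$ be any map with the permutation property. By Eq. (16), $\mathbb X^*\le\mathbb Z$ is equivalent to $\mathbb Z^*\le\mathbb X$. Taking $\mathbb X=D_\alpha^\top$ shows that $(D^\top_\alpha)^*=D^M_\alpha$. Hence, for all $\mathbb Z$,
$$\mathbb X^*\le\mathbb Z\iff\mathrm{CR}(\mathbb X^*;D^\top_\alpha,\mathbb Z)\iff\mathrm{CR}(D^M_\alpha;\mathbb X,\mathbb Z)\iff\mathbb X^\vee\le\mathbb Z,$$
so $\mathbb X^*=\mathbb X^\vee$. ∎

The transposes in Eq. (14) can be dropped for all examples listed in Section II. We keep them because some divergences distinguish a pair of states from its transpose [10].

By part (b), Eq. (3) is decided by comparing the sandwiched divergence with its dual.

**Theorem 8.** *We have $\widetilde D_2^\vee=\widetilde D_2$. For faithful states $\rho,\sigma$ that do not commute,*
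$$\widetilde D^\vee_\alpha(\rho\|\sigma)>\widetilde D_\alpha(\rho\|\sigma)\ \text{ if }\alpha\in[1,2),\qquad\widetilde D^\vee_\alpha(\rho\|\sigma)<\widetilde D_\alpha(\rho\|\sigma)\ \text{ if }\alpha\in(2,\infty).$$

*Proof.* For $\alpha=1$, choose $\eta=(\rho^{1/2}\sigma^{-1/2}\rho^{1/2})^2$ in Eq. (14). The first term vanishes. Since $\widehat D_1>\widetilde D_1$ on noncommuting positive definite pairs [15], [16], we find
$$\widetilde D_1^\vee(\rho\|\sigma)\ge2\widehat D_1(\rho\|\sigma^{1/2})-\mathrm{Tr}[\rho\log\rho]>2\widetilde D_1(\rho\|\sigma^{1/2})-\mathrm{Tr}[\rho\log\rho]=\widetilde D_1(\rho\|\sigma).$$

For $\alpha>1$, write $\mathcal S_\alpha=\mathcal C_{\widetilde D_\alpha}$. Both $\widetilde Q_\alpha$ and $\mathcal S_\alpha$ are invariant under transposition, so we omit transposes. We claim that for $1/\alpha+1/\beta=1$,
$$(a,b,h)\in\mathcal S_\alpha^\vee\iff(a,h,b)\in\mathcal S_\beta.\tag{17}$$
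Both families are admissible, so it suffices to consider $h\succ0$, and then $h=I$. By Lemma 6, the left-hand side means that
$$\mathrm{Tr}[a\mu]\le\big\|\nu^{-\frac1{2\beta}}\mu\,\nu^{-\frac1{2\beta}}\big\|_\alpha\,\mathrm{Tr}[b\nu]^{1/\beta}\quad\text{for all }\mu,\nu\succ0.$$
By duality of the Schatten norms, this is equivalent to
$$\widetilde Q_\beta(\nu^{1/2}a\nu^{1/2}\|\nu)=\big\|\nu^{\frac1{2\beta}}a\,\nu^{\frac1{2\beta}}\big\|_\beta^\beta\le\mathrm{Tr}[b\nu]\quad\text{for all }\nu\succ0,$$
which is the right-hand side of Eq. (17).

Now let $1<p\le2\le q$ with $1/p+1/q=1$, and let $\rho,\sigma\succ0$. Choose $(\rho,\sigma,\omega)\in\mathcal S_p^\vee$ with $\mathrm{Tr}\,\omega=\widetilde Q_p^\vee(\rho\|\sigma)$. Then $(\rho,\omega,\sigma)\in\mathcal S_q$, and in particular $\omega\succ0$. Lemma 13 in the Appendix gives
$$\widetilde Q_p(\rho\|\sigma)\le\widetilde Q_p^\vee(\rho\|\sigma),\quad\text{strictly if }p<2\text{ and }[\rho,\sigma]\ne0.\tag{18}$$
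Thus $\mathcal S_p^\vee\subseteq\mathcal S_p$. Swapping the last two entries and using Eq. (17) gives $\mathcal S_q\subseteq\mathcal S_q^\vee$, that is, $\widetilde D_q^\vee\le\widetilde D_q$. For $p=q=2$ the two inequalities give self-duality.

Finally, let $q>2$ and suppose that $\widetilde Q_q^\vee(\rho\|\sigma)=\widetilde Q_q(\rho\|\sigma)$. Take a maximizer $(x,y,I)\in\mathcal S_q$ in Eq. (15). Put $X=\sigma^{\frac1{2p}}x\sigma^{\frac1{2p}}$ and $R=\sigma^{-\frac1{2p}}\rho\sigma^{-\frac1{2p}}$. The assumed equality reads $\mathrm{Tr}[XR]=\|R\|_q\mathrm{Tr}[y\sigma]^{1/p}>0$. Since $(x,I,y)\in\mathcal S_p^\vee$, we also have
$$\|X\|_p^p=\widetilde Q_p(\sigma^{1/2}x\sigma^{1/2}\|\sigma)\le\widetilde Q_p^\vee(\sigma^{1/2}x\sigma^{1/2}\|\sigma)\le\mathrm{Tr}[y\sigma].$$
Hence these inequalities and Hölder's inequality $\mathrm{Tr}[XR]\le\|X\|_p\|R\|_q$ are all tight. Equality in Hölder's inequality gives $X\propto R^{q-1}\succ0$. Eq. (18) then shows that $x$ commutes with $\sigma$. So do $X$, $R$ and $\rho$. ∎

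Combining Theorem 7(b) and (c), Theorem 8 and the example after Corollary 5 gives the threshold.

**Corollary 9.** *For $\alpha\in[1/2,\infty)$, Eq. (3) holds for all states and channels if and only if $\alpha\ge2$. For $\alpha\in[1,2)$, every noncommuting pair of faithful states violates it for suitable measurement channels.*

The sandwiched chain rules of [1], [4] have the sandwiched divergence on the left. On the right they need a regularization, the larger divergences $D_\alpha^\#$ or $\widehat D_\alpha$, or a correction proportional to $\log|\mathrm{spec}(\sigma)|$. Corollary 9 determines when all of these can be avoided for measured outputs and a stabilized channel term. At $\alpha=2$, Eq. (13) shows that the state term cannot be lowered for any faithful pair.

## IV. Applications

Chain rules bound the performance of adaptive channel discrimination through the amortized divergence [17]
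$$\mathbb D^{\rm a}(\mathcal E\|\mathcal F)=\sup_{\rho_{AR}\ll\sigma_{AR}}\big\{\mathbb D(\mathcal E(\rho_{AR})\|\mathcal F(\sigma_{AR}))-\mathbb D(\rho_{AR}\|\sigma_{AR})\big\}.$$
The mixed rule of [1] cannot be iterated, because its input and output divergences differ. Corollary 5 turns it into one that can, and gives $\mathbb D^{\rm a}\le\widehat D_\alpha^{\rm stab}$ for every divergence of order $\alpha\in[1,2]$. In the same way, Eq. (16) gives $\mathbb D^{\rm a}\le D_\alpha^{\#,\rm stab}$ for all $\alpha>1$ and $\mathbb D\in\mathfrak D_\alpha$. Both bounds cover non-additive divergences such as $D_\alpha^M$.

The threshold in Corollary 9 is already visible with two channel uses. Consider a protocol that calls an unknown channel twice, possibly adaptively and with quantum memory, and then measures. Let $P$ and $Q$ be its outcome distributions for the channels $\mathcal E$ and $\mathcal F$.

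**Corollary 10.** *For $\alpha\in[2,\infty)$, every such protocol satisfies*
$$D_\alpha(P\|Q)\le2\widetilde D_\alpha^{\rm stab}(\mathcal E\|\mathcal F).$$
*For each $\alpha\in[1,2)$, some pair of measurement channels violates this bound when used in parallel without a reference system.*

*Proof.* Before the second call, the two states have sandwiched divergence at most $\widetilde D_\alpha^{\rm stab}(\mathcal E\|\mathcal F)$. For $\alpha\ge2$, apply Eq. (3) to $\mathcal E\otimes\mathcal I$ and $\mathcal F\otimes\mathcal I$.

For $\alpha<2$, Proposition 4 and Corollary 9 give $T,T'\in\mathcal C_{\widetilde D_\alpha}$ with $T\boxtimes T'\notin\mathcal M$. Then $S=T\oplus T'$ satisfies $S\boxtimes S\notin\mathcal M$. After adding a small multiple of $(I,I,I)$ and applying an invertible congruence, we may assume that $S=(x,y,k)$ is normalized. Let $\langle\cdot\rangle$ denote the expectation in a unit vector $v$ that witnesses $S\boxtimes S\notin\mathcal M$.

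Take the measurement channels built in the proof of Lemma 3 from $S$ and $K=\langle\Phi|$, and feed the complex conjugate of $v$ into two copies. For $\alpha>1$, a single pair of outcomes already gives
$$\exp\big((\alpha-1)D_\alpha(P\|Q)\big)\ge\kappa\,\varphi(s,t)^2,\qquad\kappa=\varphi(\langle x\otimes x\rangle,\langle y\otimes y\rangle)>1.$$
For small $t$ this exceeds the square of the bound in Eq. (10). For $\alpha=1$, as $\epsilon\to0$,
$$D_1(P\|Q)+2\log t\ \longrightarrow\ -\log\langle y\otimes y\rangle-\langle k\otimes I+I\otimes k\rangle>0,$$
and Eq. (11) gives the violation. ∎

At $\alpha=1$ this gives an analytic proof that the channel relative entropy is not additive, which was shown by a numerical example in [2, Proposition 3.1]. Here the channels are measurements, and the two-copy input needs no reference system.

At order one, the duality also produces a divergence that lies strictly between the two standard ones.

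**Corollary 11.** *For noncommuting faithful states, $\widetilde D_1(\rho\|\sigma)<\widetilde D_1^\vee(\rho\|\sigma)<\widehat D_1(\rho\|\sigma)$.*

*Proof.* Only the strictness of the second inequality remains. Let $\eta$ be a maximizer in Eq. (14) for $\widetilde D_1$, and suppose that the maximum is $\widehat D_1(\rho\|\sigma)$. Inserting the same $\eta$ in Eq. (14) for $D_1^M$, whose dual is $\widehat D_1$, forces $D^M_1(\rho\|\eta)=\widetilde D_1(\rho\|\eta)$. For positive definite operators this happens only if they commute [11]. Stationarity in $\eta$ then reads $\rho^{-1/2}\sigma\rho^{-1/2}\propto\rho\,\eta^{-1}$, so $\sigma$ commutes with $\rho$. ∎

Consequently, when the outputs are measured and the channel term is stabilized, the state term $\widehat D_1$ in the Umegaki case of [1, Proposition 3] can be strictly lowered for every such pair.

Although the Umegaki relative entropy is not self-dual, a self-dual divergence of order one exists. We obtain it by an averaging iteration that goes back to Asplund [18].

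**Corollary 12.** *There is a divergence $\mathbb B$ of order one with $\mathbb B^\vee=\mathbb B$.*

*Proof.* The set $\mathfrak D_1$ is convex, and by Eq. (14) the duality is a convex map on it. Put $\mathbb A_0=\widehat D_1$ and $\mathbb A_{n+1}=(\mathbb A_n+\mathbb A_n^\vee)/2$. Convexity and Theorem 7(a) give inductively
$$\mathbb A_n^\vee\le\mathbb A_{n+1}^\vee\le\mathbb A_{n+1}\le\mathbb A_n.$$
On faithful pairs, the gap $\mathbb A_n-\mathbb A_n^\vee$ therefore at least halves in each step. The increasing limit $\mathbb B=\sup_n\mathbb A_n^\vee$ has Properties 1–3. Both $\mathbb B$ and $\mathbb B^\vee$ lie between $\mathbb A_n^\vee$ and $\mathbb A_n$ for all $n$, so they coincide. ∎

## V. Outlook

Our arguments use the reference system in the channel term through Lemma 1. They do not give a symmetry for the unstabilized rules for positive maps in [1], and it would be interesting to know what replaces it there. Below order one, reciprocity fails in general, and one may ask for the largest class of divergences on which it survives.

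The duality is reminiscent of the dual of an operator mean [19], and the role of $\widetilde D_2$ recalls Pisier's self-dual operator Hilbert space [20]. We do not know a closed form for the divergence in Corollary 12, nor whether self-dual divergences exist at orders other than one and two. By Theorem 7(b), an explicit self-dual divergence would give a chain rule for measurements that uses the same divergence in both terms on the right, and in which neither can be replaced by a smaller member of $\mathfrak D_\alpha$.

## Appendix

We prove the trace inequality used in Theorem 8. We need the Araki–Lieb–Thirring inequality [21], which states that
$$\mathrm{Tr}\big[(B^{1/2}AB^{1/2})^m\big]\le\mathrm{Tr}[A^mB^m]\quad\text{for }A,B\succ0,\ m>1.\tag{19}$$
Equality holds only if $A$ and $B$ commute [22].

**Lemma 13.** *Let $1<p\le2\le q$ with $1/p+1/q=1$, and let $\rho,\sigma,\omega\succ0$ satisfy $\widetilde Q_q(K\rho K^\dagger\|K\omega K^\dagger)\le\mathrm{Tr}[K\sigma K^\dagger]$ for all $K$. Then $\widetilde Q_p(\rho\|\sigma)\le\mathrm{Tr}\,\omega$. If $p<2$, equality implies that $\rho$ and $\sigma$ commute.*

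*Proof.* Put $r=1/p-1/q\in[0,1)$, $N=\sigma^{-1/4}\omega\sigma^{-1/4}$ and $K=N^{1/2}\sigma^{-1/4}$. Then $K\omega K^\dagger=N^2$ and $\mathrm{Tr}[K\sigma K^\dagger]=\mathrm{Tr}\,\omega$. The hypothesis becomes
$$\mathrm{Tr}\,Y^q\le\mathrm{Tr}\,\omega\quad\text{for}\quad Y=N^{-r/2}\sigma^{-1/4}\rho\,\sigma^{-1/4}N^{-r/2}.$$
For $p=2$ we have $r=0$, and this is the claim.

For $p<2$, let $G=\sigma^{r/4}N^{r/2}$, so that $\sigma^{-\frac1{2q}}\rho\,\sigma^{-\frac1{2q}}=GYG^\dagger$. By Eq. (19) with $m=1/r$, the operator $Z=(G^\dagger G)^{1/r}$ satisfies
$$\mathrm{Tr}\,Z=\mathrm{Tr}\big[(N^{r/2}\sigma^{r/2}N^{r/2})^{1/r}\big]\le\mathrm{Tr}[\sigma^{1/2}N]=\mathrm{Tr}\,\omega.\tag{20}$$
Since $rp+p/q=1$, Eq. (19) with $m=p$ and Hölder's inequality give
$$\widetilde Q_p(\rho\|\sigma)=\mathrm{Tr}\big[(Y^{1/2}Z^rY^{1/2})^p\big]\le\mathrm{Tr}[Z^{rp}Y^p]\le(\mathrm{Tr}\,Z)^{rp}(\mathrm{Tr}\,Y^q)^{p/q}\le\mathrm{Tr}\,\omega.$$
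If equality holds, then Eq. (20) is tight, so $N$ and $Z$ commute with $\sigma$. Equality in Hölder's inequality gives $Y^q\propto Z$. Hence $Y$ commutes with $\sigma$, and so does $\rho$. ∎
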